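# Well Posedness of Spectral Estimation Problems for Gaussian Sequences and Fields of Arbitrarily Low Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two experiments. The first is a stationary Gaussian field observed on a cube of side $n$ in $\mathbb Z^d$. The second consists of its covariances of lag less than $n$, observed in independent Gaussian noise of level $n^{-d/2}$. Suppose that the spectral density is bounded above and below and is Hölder continuous with any positive exponent. We prove that, up to constant factors in $n$ and in the risk, the two experiments have the same minimax risks for every bounded real functional on every subclass, and the same consistent tests. The classical comparison with white noise requires $d=1$ and smoothness above $1/2$.

Some smoothness is necessary: for merely bounded densities the white noise needs $\log n$ times more data, and this order is exact. We also compare well posedness for spectral functions and for distribution functions, and find the exact rate for integral functionals.

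*Key words and phrases:* spectral density, Gaussian random field, well posed problem, comparison of experiments, white noise, unbiased estimate, Wick product, fractional derivative.

*Mathematics Subject Classification:* 62M15, 62B15, 62G20.

## 1. Notations. Statement of problem.

In Konakov's terminology, an estimation problem is *well posed* if its error can be made of order one over the square root of the number of observations. Ostrovsky and Sirota [14] studied the fractional derivative of order $\alpha<1/2$ from this point of view in two settings: the distribution function of a sample, and the spectral function of a Gaussian sequence. Two separate computations led them to the same answer, and the spectral density was only assumed continuous.

**Our aim is to determine, for all functionals at once, which problems are well posed for a Gaussian stationary sequence or field whose spectral density has very little smoothness.**

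The closest earlier result is due to Golubev, Nussbaum and Zhou [7]. For $d=1$ and Sobolev smoothness above $1/2$, they proved that the spectral experiment is asymptotically equivalent to white noise in Le Cam's sense. See [13] for samples and [4] for locally stationary sequences. For samples, equivalence is known to fail at smoothness $1/2$ [3]. Below this level the spectral experiment has a further difficulty: distant stretches of the sequence cannot be treated as independent.

We show that constant factors remove the threshold altogether. The conclusion is weaker than Le Cam equivalence, but it preserves rates, and it holds for every positive smoothness in every dimension.

Here is the precise setting. Let $\mu$ be the uniform probability on the torus $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$. For lags and frequencies, $|\cdot|$ is the maximum norm. For other vectors and tensors, $\|\cdot\|$ is the Euclidean norm. The degree of a trigonometric polynomial is its largest degree in a scalar coordinate.

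Fix $0<s\le1$, $H>0$ and $0<a<b$. Let $\mathcal K$ be the class of even functions on $\mathbb T^d$ such that
$$a\le f\le b,\qquad |f(x)-f(y)|\le H|x-y|^s.$$
Put $r_t=\int e^{it\cdot x}f(x)\,d\mu(x)$. We consider two experiments.

- In $\mathcal S_n$ we observe $X_t$, $t\in\{1,\dots,n\}^d$, where $X$ is a real centered stationary Gaussian field with covariances $r_t$.
- In $\mathcal G_n$ we observe $Y_t=r_t+n^{-d/2}\zeta_t$, $|t|<n$, with independent standard normal $\zeta_t$.

The restriction $|t|<n$ is needed, since $\mathcal S_n$ does not depend on the other covariances.

Statistics may be randomized. For $\Theta\subset\mathcal K$, a functional $T:\Theta\to[0,1]$ and an experiment $\mathcal E$, put
$$R_q(\mathcal E)=\inf_U\sup_{f\in\Theta}\big(\mathbf E_f|U-T(f)|^q\big)^{1/q}.$$
The problem is well posed in $(\mathcal E_n)$ if $R_q(\mathcal E_n)=O(n^{-d/2})$.

Our main result, Theorem 4.1, gives an integer $c$ such that, for every $A>0$ and all large $n$,
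$$R_q(\mathcal S_{cn})\le CR_q(\mathcal G_n)+n^{-A/q},\qquad R_q(\mathcal G_{cn})\le CR_q(\mathcal S_n)+n^{-A/q}.\tag{1.1}$$
The constants do not depend on $\Theta$, $T$ or $q$.

Several tools are borrowed: circulant embedding [16, 5], unbiased estimation of Taylor polynomials [8], signed kernels between models [11], and randomized rounding of a pilot estimate [6]. The new steps are the estimate of Section 2 and the random splitting of the frequency domain in Section 4.

Throughout, $C$ denotes constants depending only on $\mathcal K$, $A$ and the indicated subscripts. A quantity is *negligible* if it is $O(n^{-j})$ for every $j$, uniformly in $f$. We fix
$$\gamma=s/25,\qquad k_0=\lceil d/\gamma\rceil .$$

## 2. Point estimate of a polynomial functional.

The expectation of a product of sample covariances involves covariances at other lags. When $f$ is rough, this bias cannot be ignored. The next theorem removes it exactly and loses only a constant factor in variance.

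**Theorem 2.1.** Let $k,J\ge1$. Let $\xi_t$ be a circular complex stationary Gaussian field with spectral density $\tilde f\le b+1$, observed for $|t|\le(k+1)J$. Let $\tilde f_0$ be a known bounded spectral density, and put $\Delta=\tilde f-\tilde f_0$.

For every real symmetric trigonometric polynomial $g(y_1,\dots,y_k)$ of degree at most $J$, there is a real statistic $m_k(g)$, linear in $g$, such that
$$\mathbf E\,m_k(g)=\int g(y)\prod_{i=1}^k\Delta(y_i)\,d\mu^k(y),\tag{2.1}$$
$$\mathbf E\,m_k(g)^2\le C_kJ^{-dk}\|g\|_2^2\,\big(1+J^d\|\Delta\|_2^2\big)^k.\tag{2.2}$$

**Proof.** Put
$$w(x)=\prod_{l=1}^d\Big(\frac{\sin(Jx_l/2)}{J\sin(x_l/2)}\Big)^2,\qquad \rho(x;y)=1-\prod_{j=1}^k\big(1-w(x-y_j)\big).$$
The polynomial $w$ has degree less than $J$, with $0\le w\le1$, $w(0)=1$ and $\int w\,d\mu=J^{-d}$. Hence $0\le\rho\le\min\{1,\sum_jw(x-y_j)\}$, and
$$\rho(y_i;y)=1\quad(1\le i\le k),\qquad \int\rho(x;y)^2d\mu(x)\le kJ^{-d}.\tag{2.3}$$
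Define
$$\Psi(x;y)=g(y)\prod_{i=1}^k\rho(x_i;y)=\sum_{t,u}a(t,u)\,e^{i\sum_j(t_j\cdot x_j-u_j\cdot y_j)}.$$
This polynomial has degree at most $(k+1)J$. It is symmetric in $x_1,\dots,x_k$, and separately in $y_1,\dots,y_k$.

Let $I_k^{\tilde f}(\Psi)$ be the sum of $a(t,u)$ times the Wick product of $\xi_{t_1},\dots,\xi_{t_k},\bar\xi_{u_1},\dots,\bar\xi_{u_k}$, formed with the density $\tilde f$. Under $\tilde f$, such variables of different orders are orthogonal, and
$$\mathbf E|I^{\tilde f}_k(\Psi)|^2=(k!)^2\int|\Psi|^2\prod_i\tilde f(x_i)\tilde f(y_i)\,d\mu^{2k};$$
see [9, Chapters 3 and 7]. We take
$$m_k(g)=\operatorname{Re}I_k^{\tilde f_0}(\Psi)/k!.$$

The Wick exponentials of $\sum\alpha_t\xi_t+\sum\beta_u\bar\xi_u$ for $\tilde f_0$ and for $\tilde f$ differ by the factor $\exp\big(\sum\alpha_t\beta_u\int e^{i(t-u)\cdot z}\Delta\,d\mu\big)$. Comparing coefficients gives
$$I_k^{\tilde f_0}(\Psi)=\sum_{j=0}^k\binom kj^2j!\;I_{k-j}^{\tilde f}(\Psi_j),\qquad \Psi_j(x';y')=\int\Psi(x',z;y',z)\prod_{i=1}^j\Delta(z_i)\,d\mu^j(z).$$
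Only the term $j=k$ has nonzero mean. Since $\Psi(z;z)=g(z)$ by (2.3), we obtain (2.1).

Now apply the Cauchy–Schwarz inequality in $z$, and integrate in $x'$ using (2.3):
$$\|\Psi_j\|_2^2\le\|\Delta\|_2^{2j}\,(kJ^{-d})^{k-j}\,\|g\|_2^2 .$$
Summing over $j$ proves (2.2). ∎

## 3. Transfer of estimates.

A *transfer* from an experiment $\mathcal F$ to an experiment $\mathcal E$ is a measurable family $\Gamma(x,dy)$ of finite signed measures of total mass one. Here $x$ is the observation of $\mathcal E$ and $y$ is that of $\mathcal F$. The transfer has *constant* $\kappa$ on a set of parameters if, for every $f$ in that set and every bounded $\psi$,
$$\mathbf E^{\mathcal E}_f(\Gamma\psi)^2\le\kappa\,\mathbf E^{\mathcal F}_f\psi^2 .$$
A Markov kernel that generates $\mathcal F$ from $\mathcal E$ is a transfer with constant 1. We write $\operatorname{sd}\psi$ for the standard deviation of $\psi$ in $\mathcal F$ at the true parameter.

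**Lemma 3.1.**

**A.** A product of transfers is a transfer between the product experiments, and the constants multiply.

**B.** Suppose that, for some $\beta\le1/2$ and all bounded $\psi$,
$$|\mathbf E\Gamma\psi-\mathbf E\psi|\le\beta\operatorname{sd}\psi,\qquad \operatorname{Var}\Gamma\psi\le\tfrac12\operatorname{Var}\psi.$$
Then $\Gamma$ has constant $1+4\beta^2$.

**C.** Let $\Gamma$ have constant $\kappa$. For every statistic $U\in[0,1]$ of $\mathcal F$ there is a statistic $U'\in[0,1]$ of $\mathcal E$ such that
$$\mathbf E_f|U'-\tau|^q\le\kappa\,8^q\,\mathbf E_f|U-\tau|^q\qquad\text{for all }f,\ \tau\in[0,1],\ q\ge1.$$

**Proof.** For A, apply the inequality in one factor at a time and use Fubini's theorem.

For B, let $m=|\mathbf E\psi|$ and $v=\operatorname{sd}\psi$. Since $2\beta mv\le4\beta^2m^2+v^2/4$,
$$(m+\beta v)^2+v^2/2\le(1+4\beta^2)m^2+v^2.$$

For C, let $h(u)$ be the transfer of the conditional probability of $\{U\le u\}$ given the observation. Then
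$$\mathbf Eh(u)^2\le\kappa\mathbf P(U\le u),\qquad \mathbf E(1-h(u))^2\le\kappa\mathbf P(U>u).$$
Let $U'$ be the smallest minimizer on $[0,1]$ of $v\mapsto\int_0^v(h(u)-\frac12)\,du$.

Suppose $D=U'-\tau>0$. By minimality, the integral of $1-h$ over $[\tau+D/2,\tau+D]$ is at least $D/4$. The integral of $(1-h)^2$ over that interval is therefore at least $D/8$. Thus
$$(U'-\tau)_+^q\le2^{q+2}\int_\tau^1(u-\tau)^{q-1}(1-h(u))^2du.$$
The expectation of the right side is at most $2^{q+2}\kappa\,\mathbf E(U-\tau)_+^q$. The negative part is treated in the same way. ∎

Our transfers will work only near a known density $f_0$. We cannot set aside independent data to choose $f_0$, so we use a pilot estimate that essentially takes boundedly many values. Let $\Pi_Mf$ denote the product Fejér mean of $f$ of degree less than $M$.

**Lemma 3.2.** Let $A>0$, let $n$ be large, and let the experiment be $\mathcal S_m$ or $\mathcal G_m$ with $m\ge n$. Suppose that a statistic $U_{f_0}\in[0,1]$ is given for each $f_0\in\mathcal K$. Then there is a statistic $U\in[0,1]$ such that, for all $f\in\mathcal K$, $\tau\in[0,1]$ and $q\ge1$,
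$$\mathbf E_f|U-\tau|^q\le C\sup_{\|f_0-f\|_\infty\le n^{-\gamma}}\mathbf E_f|U_{f_0}-\tau|^q+\tfrac12n^{-A}.$$

**Proof.** Let $M=\lceil n^{1/20}\rceil$. Each $r_t$ with $|t|<M$ has an unbiased estimate of variance at most $Cn^{-d}$, namely $Y_t$ or a sample covariance. These estimates are Gaussian polynomials of degree at most two, so they have exponential tails. Outside an event of negligible probability, we can therefore estimate all the values $\Pi_Mf(x_i)$, $x_i\in(2\pi/M)\mathbb Z^d$, with error at most
$$(2M)^dn^{-d/2}\log^2n\le n^{-2d/5}.$$

Round the $i$-th estimate to the nearest point $z_i$ of $\omega_i+M^{-1}\mathbb Z$, where the shifts $\omega_i$ are independent and uniform on $[0,1/M)$. In a fixed finite $1/M$-net of $\mathcal K$ for the uniform norm, choose the first $\hat f$ that minimizes $\max_i|\Pi_M\hat f(x_i)-z_i|$. When the errors are bounded as above,
$$\|\hat f-f\|_\infty\le CM^{-s}\log M\le n^{-\gamma}.$$

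Call $i$ ambiguous if a rounding boundary lies within $n^{-2d/5}$ of $\Pi_Mf(x_i)$. These events are independent, and their probabilities sum to at most $2M^{d+1}n^{-2d/5}\le n^{-1/4}$. For an integer $l>4A$, the probability of $l$ or more ambiguous indices is at most $n^{-l/4}$.

Outside these exceptional events, $\hat f$ belongs to a list of at most $2^l$ densities. The list is determined by $f$ and the shifts, and its members are within $n^{-\gamma}$ of $f$. Put $U=U_{\hat f}$ and bound its loss by the sum of the losses over the list. ∎

We also need a standard Gaussian identity. Let $y\sim N(\theta,\sigma^2I)$ in any dimension, and let $G(\theta)=\mathbf E\psi(y)$. The Hermite expansion gives
$$\operatorname{Var}\psi=\sum_{j\ge1}\frac{\sigma^{2j}}{j!}\|D^jG(\theta)\|^2.\tag{3.1}$$
Expand $D^kG$ about $\theta$ and use (3.1) on each term. For $\sigma\ge1$, $k\ge1$ and $\|\theta'-\theta\|\le1$ this gives
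$$\|D^kG(\theta')\|\le C_k\sigma^{-1}\operatorname{sd}\psi,\qquad C_k=\sum_{i\ge0}\frac{\sqrt{(k+i)!}}{i!}.\tag{3.2}$$

Finally, we put $\mathcal G_n$ in regression form. Fix a smooth even function $v:\mathbb R^d\to[0,1]$ that equals 1 for $|x|\le1/8$ and is supported in $|x|<1/4$. Put
$$V(x)=\sum_tv(t/J)e^{it\cdot x},\qquad\theta_\lambda=(V*f)(\lambda).$$
Poisson summation gives $|V(x)|\le C_jJ^d(1+J|x|)^{-j}$ for every $j$. Hence $\|V\|_1\le C$ and $|\theta_\lambda-f(\lambda)|\le CJ^{-s}$.

For even $J$, let $\Lambda$ be the grid $\frac{2\pi}J(\mathbb Z+\frac12)^d$ in $\mathbb T^d$. Let $\Lambda^+$ be the half of it with first coordinate in $(0,\pi)$. Discrete orthogonality gives
$$r_t=2J^{-d}\sum_{\lambda\in\Lambda^+}\theta_\lambda\cos(t\cdot\lambda),\qquad|t|\le J/8.\tag{3.3}$$
In the experiment $\mathcal R(J,\sigma)$ we observe independent variables $N(\theta_\lambda,\sigma^2)$, $\lambda\in\Lambda^+$.

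By Parseval's identity, the linear map $r\mapsto\theta$ has squared norm at most $J^d$, and the map (3.3) has squared norm at most $2J^{-d}$. Applying these maps and adding Gaussian noise, we see that
$$\mathcal G_m\text{ generates }\mathcal R(J,\sigma)\quad\text{if }m\ge J/4\text{ and }(J/m)^d\le\sigma^2,\tag{3.4}$$
$$\mathcal R(J,\sigma)\text{ generates }\mathcal G_n\quad\text{if }J\ge8n\text{ and }(J/n)^d\ge2\sigma^2.\tag{3.5}$$

## 4. Main result: comparison with white noise.

**Theorem 4.1.** There is an integer $c$, depending only on $\mathcal K$, with the following property. For every $A>0$ there are $C$ and $n_0$ such that the assertion below holds for $n\ge n_0$ and for both pairs
$$(\mathcal E,\mathcal F)=(\mathcal G_{cn},\mathcal S_n),\qquad(\mathcal E,\mathcal F)=(\mathcal S_{cn},\mathcal G_n).$$

For every statistic $U\in[0,1]$ of $\mathcal F$ there is a statistic $U'\in[0,1]$ of $\mathcal E$ such that
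$$\mathbf E_f|U'-\tau|^q\le C^q\,\mathbf E_f|U-\tau|^q+n^{-A}\tag{4.1}$$
for all $f\in\mathcal K$, $\tau\in[0,1]$ and $q\ge1$.

**Proof.** By Lemma 3.2, we may fix $f_0\in\mathcal K$ and consider only $f$ with $\|f-f_0\|_\infty\le n^{-\gamma}$, provided that the additive error is negligible. Write $\theta^0=V*f_0$. Then $|\theta_\lambda-\theta^0_\lambda|\le Cn^{-\gamma}$.

### A. White noise replaces the field.

Take $J=8n$. For large $n$, all $\theta_\lambda$ and $\theta^0_\lambda$ lie in $[a/2,2b]$. Let $\eta_\lambda,\eta'_\lambda$ be independent $N(0,\theta_\lambda)$ variables. By (3.3), the field
$$(2J^{-d})^{1/2}\sum_{\lambda\in\Lambda^+}\big(\eta_\lambda\cos(t\cdot\lambda)+\eta'_\lambda\sin(t\cdot\lambda)\big),\qquad t\in\{1,\dots,n\}^d,\tag{4.2}$$
has exactly the law of $\mathcal S_n$. It is therefore enough to transfer each pair $(\eta,\eta')$ to one observation $y\sim N(\theta,\sigma^2)$.

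Let $p_\theta$ be the density of the pair, and put $G(\theta)=\int\psi p_\theta$. Let $1\le k\le k_0+1$, and let $\theta'$ lie between $\theta$ and $\theta^0$. Then
$$|G^{(k)}(\theta')|\le\operatorname{sd}\psi\,\Big(\int(\partial_\theta^kp_{\theta'})^2/p_\theta\Big)^{1/2}\le C\operatorname{sd}\psi,$$
because $\theta'\le3\theta/2$.

Let $\mathrm{He}_k$ be the monic Hermite polynomials for variance $\sigma^2$, and put
$$\Gamma\psi=\sum_{k=0}^{k_0}\frac{G^{(k)}(\theta^0)}{k!}\,\mathrm{He}_k(y-\theta^0).$$
The mean of $\Gamma\psi$ is the Taylor polynomial of $G$ at $\theta^0$, evaluated at $\theta$. Its bias is therefore at most $Cn^{-\gamma(k_0+1)}\operatorname{sd}\psi$. By (3.1), its variance is at most $C\sigma^2\operatorname{Var}\psi$ for $\sigma\le1$. Fix $\sigma$ so small that $C\sigma^2\le1/2$.

By Lemma 3.1 A and B, the product of these transfers has constant at most
$$\big(1+Cn^{-2\gamma(k_0+1)}\big)^{J^d}\le2.$$
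Now (3.4) and Lemma 3.1 C prove the assertion for $(\mathcal G_{cn},\mathcal S_n)$.

### B. The field replaces white noise.

The plan is to erase most frequency cells at random. The remaining cells form small clusters, which can be filtered out of the field almost independently. Theorem 2.1 is then applied on each cluster.

Let $\sigma_1\ge1$ be a constant to be chosen in Step 4. Put
$$p=(e^23^d)^{-2},\qquad\sigma^2=4\sigma_1^2/p,\qquad L=\lceil n^{\gamma/(4d)}\rceil .$$
Let $J$ be the least multiple of $2L$ that satisfies the conditions in (3.5). Then $J\asymp n$, and it suffices to transfer statistics of $\mathcal R(J,\sigma)$.

Divide the torus into closed cubic cells of side $\ell=2\pi L/J$, with a vertex at the origin. Each cell contains $L^d$ grid points. The cells come in distinct pairs $Q,-Q$, and we identify the observations indexed by $\lambda$ and $-\lambda$. On any set of $O(L^{2d})$ grid points we have, for large $n$,
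$$\|\theta-\theta^0\|^2\le CL^{2d}n^{-2\gamma}\le n^{-\gamma}.\tag{4.3}$$

**Step 1. Erasure.** Erase every cell that meets the $L\ell$-neighborhood of $\{0,\pi\}^d$. Retain each of the other pairs of cells independently with probability $p$. On retained cells observe $\theta_\lambda$ with noise variance $\sigma_1^2$, and on the other cells observe nothing. We construct a transfer from $\mathcal R(J,\sigma)$ to this experiment.

Consider one pair of cells that may be retained. Let $\psi$ be a function of its observations in $\mathcal R(J,\sigma)$, with mean $G(\theta)$. Let $\tilde\psi$ be the convolution of $\psi$ with $N(0,(\sigma^2-\sigma_1^2)I)$. Put
$$\Gamma\psi=G(\theta^0)+p^{-1}\mathbf 1\{\text{retained}\}\big(\tilde\psi(y)-G(\theta^0)\big).$$
This statistic has mean $G(\theta)$. By (3.1), (3.2) and (4.3),
$$\operatorname{Var}\Gamma\psi\le p^{-1}\big(\operatorname{Var}\tilde\psi+(G(\theta)-G(\theta^0))^2\big)\le\big(\tfrac14+Cp^{-1}n^{-\gamma}\big)\operatorname{Var}\psi.$$
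So this transfer has constant 1.

Treat the cells that are always erased as a single block of $O(L^{2d})$ points, and use $\Gamma\psi=G(\theta^0)$ there. By (3.2) and (4.3), Lemma 3.1 B applies with $\beta\le Cn^{-\gamma/2}$.

The product of all these transfers has constant at most 2. It maps bounded statistics to bounded statistics, so a further transfer can be applied after it.

**Step 2. Clusters.** A *cluster* is a connected component of the union of the retained cells. A given cell belongs to at most $(e3^d)^L$ connected sets of $L$ cells. Each such set involves at least $L/2$ independent retention decisions. The probability that some cluster has $L$ or more cells is thus at most
$$J^d(e3^dp^{1/2})^L=J^de^{-L},$$
which is negligible. Call the pattern of retained cells *good* if there is no such cluster.

For a good pattern, no cluster $B$ equals $-B$. Otherwise it would contain points $\lambda$ and $-\lambda$ at distance at most $L\ell$, and $\lambda$ would lie in a cell that is always erased. Choose one cluster from each pair $B,-B$.

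Distinct clusters are at distance at least $\ell$. For each chosen $B$, mollification gives a function $0\le\chi_B\le1$ with the following properties. It equals 1 on the $\ell/5$-neighborhood of $B$ and vanishes outside the $2\ell/5$-neighborhood. Its derivatives of order $j$ are bounded by $C_j\ell^{-j}$. All the functions $\chi_B(x)$ and $\chi_B(-x)$ then have disjoint supports.

**Step 3. Independent fields.** Write $\chi_B(x)=\sum_u\hat\chi_B(u)e^{-iu\cdot x}$ and put $M=(k_0+1)J$. Define
$$\xi_t^B=\sum_{u\in\mathbb Z^d}\hat\chi_B(u)X_{t-u}+\varepsilon_t^B,\qquad|t|\le M,\tag{4.4}$$
where the $\varepsilon_t^B$ are independent standard circular complex normal variables. Since the supports are disjoint, the fields $\xi^B$ are independent and circular. The spectral density of $\xi^B$ is $1+\chi_B^2f$.

Define an ideal experiment as follows. It reveals the pattern. If the pattern is good, it reveals the fields $\xi^B$. Otherwise it reveals the observations of Step 1.

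This experiment can be generated from $\mathcal S_{4M+1}$ with negligible error in total variation. Indeed, truncate the sum in (4.4) to $|u|\le M$. For every $j>d$,
$$\sum_{|u|>M}|\hat\chi_B(u)|\le C_jM^d(\ell M)^{-j}\le C_jM^dL^{-j},$$
so this sum is negligible. Given $X$, the full and the truncated collections are Gaussian shifts of the same noise $\varepsilon$. Their distance in total variation is at most the expected norm of the difference of the shifts. That norm is negligible, because the number of coordinates is polynomial in $n$.

**Step 4. Transfer on one cluster.** Fix a good pattern and a chosen cluster $B$. We transfer functions $\psi$ of $y\sim N(\theta,\sigma_1^2I)$, indexed by the grid points of $B$, to the field $\xi^B$.

Use Theorem 2.1 with $\tilde f_0=1+\chi_B^2f_0$, so that $\Delta=\chi_B^2(f-f_0)$. Then
$$J^d\|\Delta\|_2^2\le2^dL^{d+1}n^{-2\gamma}\le1.$$
Put $\delta_\lambda=(V*\Delta)(\lambda)$ for grid points $\lambda\in B$. The decay of $V$ shows that $\|\delta-(\theta-\theta^0)\|$ is negligible. By (4.3), $\|\delta\|\le2n^{-\gamma/2}$.

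For a symmetric tensor $\Phi$ of order $k\le k_0$, indexed by the grid points of $B$, put
$$g_\Phi(y_1,\dots,y_k)=\sum\Phi_{\lambda_1\dots\lambda_k}\prod_iV(\lambda_i-y_i).$$
Parseval's identity gives $\|\sum_\lambda c_\lambda V(\lambda-\cdot)\|_2^2\le J^d\|c\|^2$. Hence $\|g_\Phi\|_2^2\le J^{dk}\|\Phi\|^2$, and Theorem 2.1 yields
$$\mathbf E\,m_k(g_\Phi)=\langle\Phi,\delta^{\otimes k}\rangle,\qquad\mathbf E\,m_k(g_\Phi)^2\le C_k\|\Phi\|^2.\tag{4.5}$$

With $G(\theta)=\mathbf E\psi(y)$, define
$$\Gamma\psi=G(\theta^0)+\sum_{k=1}^{k_0}\frac1{k!}\,m_k\big(g_{D^kG(\theta^0)}\big).$$
By (3.2) and (4.5),
$$\operatorname{Var}\Gamma\psi\le C_*\sigma_1^{-2}\operatorname{Var}\psi,$$
where $C_*$ depends only on $k_0$ and $b$. We now fix $\sigma_1^2=\max(1,2C_*)$.

The mean of $\Gamma\psi$ is the Taylor polynomial of $G$ at $\theta^0$, evaluated at $\theta^0+\delta$. By (3.2), it differs from $G(\theta)$ by at most
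$$C\big(\|\delta\|^{k_0+1}+\|\theta^0+\delta-\theta\|\big)\operatorname{sd}\psi\le Cn^{-\gamma(k_0+1)/2}\operatorname{sd}\psi.$$
There are at most $J^d$ clusters, and $\gamma(k_0+1)>d$. By Lemma 3.1, the product of these transfers has constant at most 2.

**Step 5. Conclusion.** For a bad pattern use the identity in place of Step 4. Then (3.5) and Steps 1 and 4 give a transfer with constant 4 from $\mathcal G_n$ to the ideal experiment. Apply Lemma 3.1 C, and replace the ideal experiment by its simulation from Step 3. The loss is at most 1, so this adds only a negligible term. Finally, $4M+1\le cn$ for a suitable $c$. ∎

**Remark 4.1.** Taking $\tau=T(f)$ gives (1.1). Thus *a problem is well posed for the Gaussian field if and only if it is well posed in $\mathcal G_n$*. The statistic $U'$ does not depend on $\Theta$ or $T$, so adaptive estimates remain adaptive.

**Remark 4.2.** Take $q=1$ and $\tau\in\{0,1\}$, and regard $U$ and $U'$ as rejection probabilities. Then (4.1) transfers tests of arbitrary composite hypotheses. Both error probabilities grow by at most a constant factor and the term $n^{-A}$.

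**Remark 4.3.** The construction is measurable in any additional variable $x$. Hence (4.1) may be applied to each value of a function-valued estimate, and then integrated in $x$ against a probability measure, which may depend on $f$. This covers Lebesgue–Riesz losses such as the $L_q(dF)$ loss of [14]. In particular, it covers the fractional derivative of any order $\alpha\in(0,1)$ on any subclass of $\mathcal K$. That derivative is a multiple of $\int_0^x(x-u)^{-\alpha}f(u)\,du$, so it is bounded.

## 5. The case without smoothness.

In this section $d=1$, and the even density is only assumed to satisfy $a\le f\le b$. Theorem 4.1 then fails by exactly a logarithm.

**Theorem 5.1.**

**A.** For every $A>0$ there is $C$ such that, for $m\ge Cn\log n$, the experiment $\mathcal S_n$ can be generated from $\mathcal G_m$ with error at most $n^{-A}$ in total variation.

**B.** Let $a=1$, $b=200$ and $n=100\nu^3$, with $\nu\to\infty$. There are $c_0>0$ and sets $\Theta_n$ of continuous densities with the following property. The hypothesis $f=1$ can be tested consistently against $\Theta_n$ in $\mathcal S_n$. In $\mathcal G_m$ with $m\le c_0n\log n$, the sum of the maximal error probabilities of every test is at least $1-o(1)$.

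**Proof of A.** Fix an integer $l\ge2b/a$. Take $J=4ln$ and replace $V*f$ by
$$\theta=\frac{l\,\Pi_{ln}f-\Pi_nf}{l-1}.$$
Its Fourier multiplier lies in $[0,1]$, equals 1 for $|t|\le n$, and vanishes for $|t|\ge J/4$. Also $a/2\le\theta\le2b$. So (3.4) and (4.2) remain valid.

If $m\ge kJ$, we obtain $k$ independent $N(\theta_\lambda,1)$ variables for each $\lambda$. Their signs are coins with success probability $\Phi(\theta_\lambda)$, where $\Phi$ is the normal distribution function.

We use a result of Nacu and Peres [12, Theorem 2 and Proposition 21]. If $h:I\to(0,1)$ is real analytic on a closed interval $I\subset(0,1)$, then an $h(p)$-coin can be produced from $p$-coins, and the number of tosses has exponential tails uniformly in $p\in I$. Apply this with $h(\Phi(\theta))=a/(4\theta)$.

Add independent exponential variables of mean $a/4$, one for each toss of the new coin, up to and including its first success. The sum $E$ is exponential with mean $\theta_\lambda$. The vector of length $\sqrt{2E}$ and uniform direction has the law of $(\eta_\lambda,\eta'_\lambda)$.

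The total number of original tosses again has uniformly exponential tails. Hence $k=C\log n$ tosses suffice for all $\lambda$ simultaneously, with probability at least $1-n^{-A}$.

**Proof of B.** Put $\lambda_j=1+j/\nu^3$ for $1\le j\le\nu^3$. Let $0\le\psi\le199$ be continuous, equal to 199 on $[-1,1]$ and zero outside $[-2,2]$. Put $\psi_j(\lambda)=\psi(n(|\lambda|-\lambda_j))$.

Divide the indices into $\nu$ groups of size $\nu^2$. Let $\Theta_n$ consist of the densities $1+\sum_{j\in S}\psi_j$, where $S$ contains one index from each group.

Consider the variables $Z_j=n^{-1/2}\sum_{t\le n}X_t\cos t\lambda_j$. Under $f=1$ they have variance at most 1, so $\max_jZ_j\le\sqrt{12\log\nu}$ with probability tending to one.

Let $D_j(\lambda)=n^{-1/2}\sum_{t\le n}\cos(t\lambda_j)e^{it\lambda}$. We use two bounds on $|\sum_{t\le n}e^{itx}|$. It is at least $n\cos(1/2)$ for $|x|\le1/n$, and it is always at most $\pi/\operatorname{dist}(x,2\pi\mathbb Z)$. They give $|D_j-D_k|\ge0.4\sqrt n$ when $k\ne j$ and $\big||\lambda|-\lambda_j\big|\le1/n$.

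Under an alternative, for distinct $j,k\in S$, it follows that
$$\mathbf E(Z_j-Z_k)^2=\int|D_j-D_k|^2f\,d\mu\ge200\cdot0.16n\cdot\frac2{\pi n}>20.$$
The Sudakov–Fernique inequality [1] gives $\mathbf E\max_jZ_j\ge(1-o(1))\sqrt{20\log\nu}$. Since $\operatorname{Var}Z_j\le200$, Gaussian concentration shows that the test $\max_jZ_j>\sqrt{12\log\nu}$ is consistent.

For $\mathcal G_m$, reveal $Y_t$ for all $t\in\mathbb Z$, and put the uniform prior on $\Theta_n$. The mixture likelihood ratio has second moment
$$\big(1+\nu^{-2}(e^{m\|\psi_1\|_2^2}-1)\big)^\nu.$$
We have $\|\psi_1\|_2^2\le C/n$. For small $c_0$ the exponential is at most $\sqrt\nu$, so the second moment tends to 1. The mixture and the null law then merge in total variation. ∎

## 6. Comparison with the distribution function.

Let $\mathcal K_1$ consist of those $f\in\mathcal K$ with $\int f\,d\mu=1$. Let $\mathcal D_n$ be a sample of $n^d$ independent points with density $f$. We can now compare the two settings of [14].

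**Theorem 6.1.** On $\mathcal K_1$, with a suitable $c$, the following hold.

**A.** Inequality (4.1) holds for $(\mathcal E,\mathcal F)=(\mathcal D_{cn},\mathcal S_n)$.

**B.** It holds for $(\mathcal E,\mathcal F)=(\mathcal S_{cn},\mathcal D_n)$ if the expectation on the right is taken at $\Pi_nf$.

**Proof.** By Theorem 4.1 and Lemma 3.1 C, it remains to construct transfers between $\mathcal G$ and $\mathcal D$. This step is elementary; for related comparisons of Poisson and Gaussian models see [10, 15].

**A.** Let $\psi$ be a statistic of $\mathcal G_m$ with mean $G(r)$. Put $e(x)=(\cos t\cdot x)_{|t|<m}$ and $\nu=bm^d$. For a Poisson process $\eta$ of intensity $\nu f$, define
$$\Gamma\psi=\prod_{x\in\eta}\big(1+\nu^{-1}\partial_{e(x)}\big)G(0).$$
For $\psi_u=\exp(\langle u,Y\rangle-\|u\|^2/2m^d)$ we have
$$\mathbf E\psi_u\psi_{u'}=e^{\langle u+u',r\rangle}\exp\big(m^{-d}\langle u,u'\rangle\big),$$
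$$\mathbf E\,\Gamma\psi_u\,\Gamma\psi_{u'}=e^{\langle u+u',r\rangle}\exp\Big(\nu^{-1}\!\int\langle u,e\rangle\langle u',e\rangle f\,d\mu\Big).$$
The second quadratic form is nonnegative and is at most the first. By the Schur product theorem, $\mathbf E(\Gamma\psi)^2\le\mathbf E\psi^2$ for all linear combinations of the $\psi_u$.

Approximate a bounded $\psi$ by such combinations in $L_2$, both under $r$ and under $r=0$. Their transfers converge pointwise, and Fatou's lemma gives the same inequality.

A sample of size at least $2\nu$ generates $\eta$ conditioned on an event of probability at least $1/2$. This gives a transfer with constant 2.

**B.** Let $k_t$ be the Fejér weights. For a function $\psi$ of one sample point put $c_t=\int\psi\cos(t\cdot x)\,d\mu$. From observations $y_t\sim N(r_t,a)$ form
$$\Gamma\psi=c_0+\sum_{0<|t|<n}k_tc_ty_t.$$
Its mean is $\int\psi\,\Pi_nf\,d\mu$. Its variance is at most $a\operatorname{Var}_\mu\psi\le\operatorname{Var}_{\Pi_nf}\psi$. So the transfer has constant 1.

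Take the product of $n^d$ copies. The required observations can be generated from $\mathcal G_m$ when $m\ge n$ and $m^d\ge n^d/a$. ∎

**Corollary 6.1.** Let $\Theta\subset\mathcal K_1$. Every problem that is well posed for the spectral function is well posed for the distribution function. The converse holds if $\Pi_n\Theta\subset\Theta$ and $\sup_\Theta|T(\Pi_nf)-T(f)|=O(n^{-d/2})$.

**Remark 6.1.** For the fractional derivative in dimension one, the last supremum is $O(n^{\alpha-1})$, because the kernel has $L_1$ modulus of continuity $O(h^{1-\alpha})$. This accounts for the agreement of the two answers in [14].

**Remark 6.2.** The converse needs some such condition. Let $d=1$, $s<1/2$, $a<1<b$ and $T=\sum_{j\ge1}j^{-1}r_{2^j}$. From a sample, $T$ has an unbiased estimate of variance $O(1/n)$. But for $n\le2^j<2n$, the densities $1\pm\epsilon2^{-js}\cos2^jx$ give the same law in $\mathcal S_n$. The spectral risk is therefore at least of order $n^{-s}/\log n$.

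## 7. Estimation of integral functionals.

Let $T(f)=\int\varphi(f)\,d\mu$, where $\varphi$ is smooth on $(0,\infty)$ and $\varphi'(z)\varphi''(z)\ne0$ for some $z\in(a,b)$. Examples are $\int f^2d\mu$ and the logarithm of the prediction variance, $\int\log f\,d\mu$. After an affine change we may assume $T\in[0,1]$.

**Theorem 7.1.** On $\mathcal K$,
$$R_2(\mathcal S_n)\asymp n^{-d/2}+n^{-2s}.$$
In particular, the problem is well posed if and only if $s\ge d/4$.

**Proof.** For the lower bound, compare the constant density $z$ with $z+n^{-d/2}$ and with $z+\epsilon n^{-s}\cos nx_1$. The first pair is at bounded Kullback–Leibler distance. The second pair gives identical laws. The corresponding differences in $T$ are of orders $n^{-d/2}$ and $n^{-2s}$.

For the upper bound we may work in $\mathcal G_n$, by Theorem 4.1. By Lemma 3.2 we may assume $\|f-f_0\|_\infty\le n^{-\gamma}$. Take $J=n$ and $\theta=V*f$. Then
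$$T(f)-\int\varphi(\theta)\,d\mu=\int\varphi'(f)(f-\theta)\,d\mu+O(n^{-2s})=O(n^{-2s}).$$
Indeed, $f-\theta=O(n^{-s})$ is orthogonal to all polynomials of degree at most $n/8$, and $\varphi'(f)$ is within $O(n^{-s})$ of such a polynomial.

The Gaussian field $y(x)=\sum_tv(t/n)Y_t\cos(t\cdot x)$ has mean $\theta(x)$. Its covariance $\Sigma$ is known and bounded, and $\iint|\Sigma|\,d\mu^2\le Cn^{-d}$.

Let $P_x$ be the Taylor polynomial of $\varphi$ of order $k_0$ at $f_0(x)$. Let $\hat P_x$ be the unbiased Hermite estimate of $P_x(\theta(x))$ formed from $y(x)$. Then
$$\operatorname{Cov}(\hat P_x,\hat P_{x'})=\sum_{k=1}^{k_0}\frac{P_x^{(k)}(\theta(x))\,P_{x'}^{(k)}(\theta(x'))}{k!}\,\Sigma(x,x')^k=O(|\Sigma(x,x')|).$$
So $\int\hat P_x\,d\mu$ estimates $\int\varphi(\theta)\,d\mu$ with variance $O(n^{-d})$ and bias $O(n^{-\gamma(k_0+1)})=O(n^{-d})$. It remains to truncate the estimate to $[0,1]$. ∎

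**Remark 7.1.** For $\int f^2$ and a one-dimensional sample, the threshold is also $1/4$, but the rate below it is $n^{-4s/(4s+1)}$ [2]. The spectral rate $n^{-2s}$ is slower because long lags are not observed.

## 8. Concluding remarks.

**A. Other losses.** Theorem 4.1 covers tests, real functionals and integral losses. We have not proved a comparison with constant factors for an arbitrary metric, such as the uniform norm.

**B. Bounded densities.** Theorem 5.1 gives the exact price of replacing the sequence by white noise when there is no smoothness. We do not know whether the other half of Theorem 4.1 survives in that case.

**C. Constants.** The factor $c$ produced by our proof grows as $s\to0$, and we have not tried to minimize it.
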